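# Near-Optimal One-Pass Memory for Relative-Error Embedding of Count Matrices under Every Entrywise Transform

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many embeddings are the truncated SVD of a matrix $f(X)$, where $X$ holds counts and $f$ acts on each entry. The temporal graph embedding LTGE is an example, and maintaining it under deletions with a provable guarantee was left open. Earlier streaming algorithms for such nonlinear transforms give only additive error.

We determine, up to polylogarithmic factors, the memory needed for a *relative-error* rank-$d$ approximation in one pass, for **every** nonconstant $f$ with $f(0)=0$. Here $X$ is a nonnegative integer $n\times k$ matrix with entries at most $m$ and total at most $2m$, where $2\le d\le k\le n$ and $nd\le m\le n^{O(1)}$. The answer is an explicit quantity $\Phi_f$ that measures how far the increments of $f$ are from being shift invariant. Given read-only tables computed from $f$, a randomized linear sketch of $\tilde O(\Phi_f/\varepsilon^2)$ bits gives ratio $1+\varepsilon$ under oblivious insertions and deletions. Every constant ratio needs $\Omega(\Phi_f)$ bits, even without deletions.

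For LTGE with $n$ nodes, $m$ edges, $k$ fixed snapshots and polynomially bounded integer timestamps within a factor of two of each other, the memory for fixed $\varepsilon$ is $\tilde\Theta(\min\{nk,\ m^{2/3}(nd)^{1/3}\})$.

## 1 INTRODUCTION

Factorization-based embeddings usually count interactions, damp the counts with a nonlinear function, and take a truncated SVD. LTGE [1] does this for temporal graphs. It sums the timestamps of each node's edges in each snapshot, takes logarithms, and factorizes the resulting node-by-snapshot matrix $W$.

The incremental version, LTGEInc, appends complete new snapshots, and one such update is within a factor 3 of the best rank-$d$ error. Its authors ask for efficient algorithms with guarantees when edges and nodes are deleted. The obstacle is the logarithm. The effect of a deletion on $W$ depends on the old value of the entry, which a compressed representation no longer holds.

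The same obstacle arises for any nonlinear transform. Streaming algorithms are known for the logarithm and some related functions [2, 3], but their squared error has an additive term such as $\varepsilon\|W\|_F^2$. This term dominates precisely when $W$ has a good embedding. We therefore ask which transforms allow relative error, and with how much memory.

There is a simple reason for a transform to be hard. If adding $h$ changes $f$ greatly at one place and barely at another, later updates can expose any chosen part of the earlier data while hiding the rest. We prove that **this is the only obstruction**, with no assumption of monotonicity, smoothness or growth.

Under the assumptions of Section 3.1, our contributions are the following.

- We give an algorithm, ShiftSVD, with ratio $1+\varepsilon$, memory $\tilde O(\Phi_f/\varepsilon^2)$, polylogarithmic update time and polynomial query time. It builds a metric on a cyclic group from $f$, sketches the counts with random characters adapted to that metric, and decodes by repeated refinement.
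- We prove a matching $\Omega(\Phi_f)$ lower bound for insertion-only streams and every constant ratio. Deletions thus cost only polylogarithmic factors.
- We settle the memory side of the deletion problem for LTGE, for fixed snapshots and timestamps within a factor of two. We also characterize the transforms that allow nearly linear memory.

**Roadmap.** Section 2 discusses earlier work, and Section 3 states the main theorem. Sections 4 and 5 build the sketch and its decoder. Section 6 completes the upper and lower bounds. Section 7 gives applications, and Section 8 concludes.

## 2 RELATED WORK

**Streaming Low-Rank Approximation.** For $f(x)=x$, linear sketches give relative error with $\tilde O(nd)$ memory at fixed accuracy [4, 5]. These methods need linear measurements of the matrix being approximated, which a nonlinear $f$ makes unavailable.

**Entrywise-Transformed Matrices.** Woodruff and Zhong [6] give distributed additive-error protocols, and relative-error lower bounds for particular functions such as fast-growing powers and the maximum. Liang et al. [2] give a three-pass additive-error algorithm for $\log(1+|x|)$. The closest work is that of Jiang et al. [3], who obtain additive error $\varepsilon\|W\|_F^2$ in one pass with $n\cdot\mathrm{poly}(d\log n/\varepsilon)$ words.

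**Characterizations of Sketchability.** Guha, Indyk and McGregor [7] show that distances far from shift invariance cannot be sketched. Our lower bound adapts their idea, and our upper bound is a quantitative converse for low-rank approximation. Braverman et al. [8] classify the scalar sums $\sum_i g(x_i)$ that can be estimated in small space, apart from a class of nearly periodic functions. Our problem is different, and its classification has no exceptional class.

**Borrowed Techniques.** Random characters are used for moment estimation by Pettie and Wang [9]. Translating a Lipschitz bump is a standard way to embed a group in Hilbert space; see Tessera [10]. Our telescoping estimator follows recursive sketching [11] and multilevel debiasing [12]. Achlioptas and McSherry [13] showed that the SVD tolerates random entrywise noise. Refining with fresh measurements is familiar from the golfing scheme of Gross [14].

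## 3 PROBLEM FORMULATION

### 3.1 Preliminaries

Fix integers with $2\le d\le k\le n$ and $nd\le m\le n^{O(1)}$, and put $D=nd$. Let $f:\{0,\dots,m\}\to\mathbb R$ be nonconstant with $f(0)=0$.

A matrix $X\in\mathbb Z^{n\times k}$ starts at zero, and each update adds an integer to one entry. The stream is *oblivious*: it does not depend on the algorithm's random bits. At query time,
$$0\le X_e\le m\ \text{ for every entry } e,\qquad \sum_e X_e\le 2m .$$
The per-snapshot degrees of a loopless temporal graph with $m$ edges satisfy these conditions.

Let $W=f(X)$, let $(W)_d$ be a best rank-$d$ approximation, and let $\mathrm{opt}=\|W-(W)_d\|_F$. A *$\gamma$-approximation* is a factored matrix $L$ of rank at most $d$ with $\|W-L\|_F\le\gamma\cdot\mathrm{opt}$. If $L=U\Sigma V^\top$, the embedding is $U\Sigma$. This is the error measure of [1, Lemma 5.2].

Memory is the number of bits kept between updates. The function $f$, and tables computed from $f$ and the parameters alone, are read-only and are not charged. Monotone functions need no such tables (Remark 5.3). Queries use exact real arithmetic.

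**Notations.** $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$, with constants independent of $f$. "With high probability" (w.h.p.) means with probability $1-n^{-c}$ for any chosen constant $c$. The symbol $\circ$ is the entrywise product. We write $\|M\|_{(2d)}=\|(M)_{2d}\|_F$. This is a norm, bounded by both $\|M\|_F$ and $\sqrt{2d}\,\|M\|_2$.

### 3.2 Shift Complexity

For $h\ge1$ and $0\le a\le m-h$, let $\partial_h(a)=|f(a+h)-f(a)|$.

**Definition 3.1.** The *shift complexity* of $f$ is
$$\Phi=\Phi_f=\max_{h,a,b}\ \min\left\{nk,\ \ \frac m{b+h},\ \ \min\Big(D,\frac m{a+h}\Big)\frac{\partial_h(a)^2}{\partial_h(b)^2}\right\}.$$
The maximum is over integers $h\ge1$ and $0\le a,b\le m-h$ with $\partial_h(a)>0$. The last term is infinite if $\partial_h(b)=0$.

We always have $\Phi\ge D$. If $f(1)\ne0$, take $(h,a,b)=(1,0,0)$. If $f(1)=0$, take $h=1$, $b=0$ and any $a$ with $\partial_1(a)>0$, which gives $\Phi=\min(nk,m)$.

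**Theorem 3.2.** *In the setting of Section 3.1, the following hold.*

1. *For $0<\varepsilon\le1$, a linear sketch of $\tilde O(\Phi/\varepsilon^2)$ bits, with modular counters, yields a $(1+\varepsilon)$-approximation w.h.p. Updates take polylogarithmic time. A query takes polynomial time and $\tilde O(\Phi/\varepsilon^2)$ words of workspace.*
2. *For $\gamma\ge1$, every one-pass algorithm that returns a $\gamma$-approximation with probability $2/3$ needs $\Omega(\Phi/\gamma^2)$ bits, even if all updates are positive.*

### 3.3 Standard Tools

Let $q$ be even.

**(F1)** A sum of $q$-wise independent variables in $[0,c]$ with total mean $M$ has $q$-th moment at most $(M+qc)^q$. So it exceeds $2(M+qc)$ with probability at most $2^{-q}$.

**(F2)** Let $E\in\mathbb R^{n\times k}$ have all row and column norms at most $s$, and let $\xi$ have $q$-wise independent uniform signs. Then $\|\xi\circ E\|_2\le2\sqrt q\,s$, except with probability $2n2^{-q}$. This follows from Markov's inequality and the noncommutative Khintchine inequality [15],
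$$\mathbb E\operatorname{tr}\Big(\sum_i\xi_iH_i\Big)^q\le(q-1)!!\,\operatorname{tr}\Big(\sum_iH_i^2\Big)^{q/2},$$
applied to the symmetric dilations $H_i$ of the single entries of $E$.

**(F3)** With probability $0.99$, $O(\delta^{-1}\log n)$ steps of randomized subspace iteration on $Y$ give orthonormal $z_1,\dots,z_d$ with $\|Y^\top z_i\|^2\ge\sigma_i(Y)^2-\delta\sigma_{d+1}(Y)^2$ [16]. Take $\delta=\varepsilon/d$, keep the best of $O(\log n)$ runs, and project $Y$ on these vectors. Using entrywise access to $Y$ and $O(nd)$ words, we get w.h.p. a matrix $L$ of rank at most $d$ with
$$\|Y-L\|_F^2\le\|Y-(Y)_d\|_F^2+\varepsilon\,\sigma_{d+1}(Y)^2.\tag{1}$$

## 4 THE SHIFTSVD SKETCH

Put $\Delta=\lfloor m/(2\Phi)\rfloor$. At most $2m/(\Delta+1)\le4\Phi$ entries of $X$ exceed $\Delta$.

We first keep a Count-Min sketch [17] with $O(\log n)$ rows of $\lceil4m/(\Delta+1)\rceil=O(\Phi)$ counters. Each row overestimates a given entry by more than $\Delta$ with probability at most $1/2$. So w.h.p. the sketch gives integers $\bar X_e$ such that, for all $e$,
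$$X_e\in\mathcal W_e:=\{\bar X_e-\Delta,\dots,\bar X_e\}\cap\{0,\dots,m\}.\tag{2}$$
We condition on (2) from now on.

If $\Delta=0$, then (2) determines $X$. If $\Phi=nk$, we can store $X$. In both cases (F3) finishes the job, so assume $\Delta\ge1$ and $\Phi<nk$.

### 4.1 A Translation-Invariant Length

A linear sketch lets us subtract a guess from $X$, so it can measure errors that depend only on differences of counts. The distance $|f(x)-f(y)|$ is not of this form. We replace it with one that is.

For $1\le h\le\Delta$, let
$$\mu(h)=\min_{0\le b\le\Delta-h}\partial_h(b).$$
If $b+h\le\Delta$, the first two terms in Definition 3.1 exceed $\Phi$, so the third is at most $\Phi$. Hence, for all $1\le h\le\Delta$ and $0\le a\le m-h$,
$$\partial_h(a)^2\le\Phi\,\max\Big(\frac1D,\frac{a+h}m\Big)\,\mu(h)^2.\tag{3}$$

**Definition 4.1.** Let $h_0$ minimize $\mu(h)/h$, and let $Q$ be the least multiple of $h_0$ with $Q\ge2\Delta$. For $g\in\mathbb Z_Q$, let $\rho(g)$ be the minimum of $\sum_i\mu(|h_i|)$ over sequences of nonzero integers $h_i\in[-\Delta,\Delta]$ with $\sum_ih_i\equiv g\pmod Q$.

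The function $\rho$ is a *length*: it is nonnegative, even and subadditive, and $\rho(0)=0$. It may vanish elsewhere too.

**Example.** For $f(x)=\ln(1+x)$, the length $\rho$ is $\ln(1+1/\Delta)$ times the distance on the cycle. For $f(x)=x\bmod2$ and $\Delta\ge2$, the modulus $Q$ is even and $\rho(g)=g\bmod 2$. An odd modulus would make $\rho$ vanish identically, which is why $Q$ is tied to $h_0$.

**Lemma 4.2.**

*(a) If $0\le x,y\le\Delta$, then $\rho(x-y)\le|f(x)-f(y)|$.*

*(b) If $0\le x,y\le m$ and $|x-y|\le\Delta$, then*
$$|f(x)-f(y)|^2\le9\Phi\Big(\frac1D+\frac xm\Big)\rho(x-y)^2 .$$

*(c) The positive values of $\rho$ lie in at most $\log_2Q$ intervals of the form $[v,Qv]$.*

*Proof.* (a) For $x\ne y$, use the single step $x-y$.

(b) Take an optimal sequence for $y-x$, with integer sum $y-x+jQ$. By the choice of $h_0$, and since $|y-x|\le Q/2$,
$$\rho(y-x)\ge|y-x+jQ|\,\frac{\mu(h_0)}{h_0}\ge\frac{|j|Q}2\cdot\frac{\mu(h_0)}{h_0}.$$
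Append $|j|Q/h_0$ steps of size $h_0$, signed to cancel $jQ$. The steps now sum to $y-x$ over the integers and cost at most $3\rho(y-x)$.

Since $2\Delta\le m$, there is an integer $c$ with $x,y\in[c-\Delta,c+\Delta]\subseteq[0,m]$. Start at $x$ and order the steps as in the one-dimensional Steinitz lemma. While steps of both signs remain, move up from positions at most $c$ and down from the others. Once only one sign remains, the walk goes monotonically to $y$. The whole walk stays in $[c-\Delta,c+\Delta]$.

Every position is therefore at most $x+2\Delta$, and $2\Delta/m\le1/\Phi\le1/D$. By (3), a step of size $h$ changes $f$ by at most $\sqrt{\Phi(1/D+x/m)}\,\mu(h)$. Summing over the steps proves (b).

(c) Let $v_1$ be the least positive value of $\rho$, and let $v_{i+1}$ be the least value exceeding $Qv_i$. Let $H_i$ be the subgroup generated by $\{g:\rho(g)\le v_i\}$. Each element of $H_i$ is a sum of fewer than $Q$ generators, so $\rho\le Qv_i$ on $H_i$. Thus $\{0\}\subsetneq H_1\subsetneq H_2\subsetneq\cdots$, and each inclusion at least doubles the size. □

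### 4.2 Point Queries for an Arbitrary Length

For $z\in\mathbb Z_Q^{n\times k}$, let $\mathrm{tail}_B(z)$ be the sum of the numbers $\rho(z_e)^2$ with the $B$ largest removed. Put $\Lambda=\ln(4Q)$. The next lemma extends the guarantee of CountSketch [18] to $\rho$. Its proof works for any length on $\mathbb Z_Q$.

**Lemma 4.3.** *For each integer $B\ge1$, there is a random $\mathbb Z_Q$-linear sketch with $\tilde O(B)$ bits and polylogarithmic update time that has the following property. For every fixed $z$, w.h.p. it gives estimates $\hat z_e\in\mathbb Z_Q$ with*
$$\rho(\hat z_e-z_e)\le2\Lambda\sqrt{\mathrm{tail}_B(z)/B}\qquad\text{for all }e.$$

*Proof.* **Random characters.** For a scale $r>0$, define
$$u(x)=e^{-\rho(x)/r},\qquad\varphi_r(g)=\frac{\sum_xu(x)u(x+g)}{\sum_xu(x)^2},\qquad\chi(x)=e^{2\pi ix/Q}.$$
Draw $\theta\in\mathbb Z_Q$ with probability proportional to $|\sum_xu(x)\chi(\theta x)|^2$. This law is symmetric, and Fourier inversion gives $\mathbb E\chi(\theta g)=\varphi_r(g)$.

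Put $t=\rho(g)/r$. The triangle inequality gives
$$u(x)^2+u(x+g)^2\le2\cosh(t)\,u(x)u(x+g)\qquad\text{and}\qquad u(x)u(x+g)\le e^{-t}.$$
Sum over $x$, and use $u(0)=1$ and $1/\cosh t\ge1-t^2/2$. We obtain
$$1-\frac{\rho(g)^2}{2r^2}\le\varphi_r(g)\le Q\,e^{-\rho(g)/r}.\tag{4}$$

**The sketch.** We use the scales $2^{\lfloor\log_2(v/\Lambda)\rfloor}$, where $v$ runs over the positive values of $\rho$. By Lemma 4.2(c), there are $O(\log^2n)$ of them.

For each scale, make $O(\log n)$ independent copies of the following structure. Hash the entries pairwise independently into $1000B$ buckets. Independently of this, draw pairwise independent $\theta_e$ from the law above. Each bucket stores the sum of $\theta_ez_e$ over its entries, modulo $Q$.

We generate the $\theta_e$ by applying the inverse distribution function to pairwise independent words of $O(\log n)$ bits. For long enough words, all the results agree w.h.p. with exact samples, so we analyze exact samples.

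**The test.** For an entry $e$ and a candidate $y\in\mathbb Z_Q$, the *score* is $\operatorname{Re}\chi(S-\theta_ey)$, where $S$ is the counter of the bucket of $e$. A scale *rejects* $y$ if the average score over its copies is below $0.6$.

Let $r_*=\sqrt{\mathrm{tail}_B(z)/B}$, and consider a scale $r\ge r_*$. Write $\chi(\theta_{e'}z_{e'})=e^{i\psi_{e'}}$ with $\psi_{e'}\in[-\pi,\pi]$, choosing between $\pm\pi$ by a fair coin. These angles are pairwise independent and have mean zero. Since $1-\cos\psi\ge2\psi^2/\pi^2$, (4) gives
$$\mathbb E\psi_{e'}^2\le2.5\,\rho(z_{e'})^2/r^2.$$

Consider the entries other than $e$ in its bucket. They include one of the $B$ largest with probability at most $0.001$. The angles of the remaining ones have a sum with second moment at most $2.5\,\mathrm{tail}_B(z)/(1000Br^2)\le0.0025$. So the expected score is within $0.002+0.05<0.1$ of $\varphi_r(z_e-y)$.

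The expected score is thus at least $0.9$ for $y=z_e$. By (4), it is at most $0.35$ when $\rho(z_e-y)\ge\Lambda r$. By Hoeffding's inequality and a union bound, w.h.p. for every $e$, every scale $r\ge r_*$ accepts $z_e$ and rejects all $y$ with $\rho(z_e-y)\ge\Lambda r$.

**The estimate.** Return a candidate whose largest rejecting scale is smallest, preferring one that is never rejected. Like $z_e$, it is accepted at all scales $r\ge r_*$. If its error $v$ exceeded $2\Lambda r_*$, the scale $2^{\lfloor\log_2(v/\Lambda)\rfloor}>r_*$ would reject it. □

## 5 RECOVERING THE EMBEDDING

Accurate point estimates are not enough, because small biases in $nk$ entries can add up to a large low-rank error. We remove the bias by combining estimates from nested random subsets of the entries.

Let $J=\lceil\log_2n\rceil$, and let $q=\Theta(\log n)$ be a sufficiently large even integer with $q\ge J,\Lambda$. Set
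$$B=\lceil10^8q^6\Phi/\varepsilon^2\rceil,\qquad T=q^2 .$$
In particular, $B\ge4\Phi$ and $B\ge nq$.

One *round sketch* consists of the following parts.

- Independent sign matrices $\xi_0,\dots,\xi_{J-1}$, each with $q$-wise independent uniform entries.
- The nested sets they define: $I_0$ contains all entries, and $I_{j+1}=\{e\in I_j:\xi_j[e]=-1\}$.
- For each $0\le j\le J$, an independent sketch from Lemma 4.3, with parameter $2B$, of $X\bmod Q$ restricted to $I_j$.

ShiftSVD maintains the Count-Min sketch and $T$ independent round sketches. Call an entry *large* if $\bar X_e>2m/D$, and *small* otherwise.

> **Algorithm 1: ShiftSVD query**
>
> Set $L\leftarrow0$. For $t=1,\dots,T$, perform these steps with the $t$-th round sketch.
>
> 1. For each $e$, let $\tilde X_e\in\{0,\dots,\Delta\}$ minimize $|f(\tilde X_e)-L_e|$.
> 2. At each level $j$, subtract the sketch of $\tilde X$ restricted to $I_j$. For $e\in I_j$, obtain an estimate $\hat z_e^{(j)}$ of $z_e=X_e-\tilde X_e\bmod Q$.
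> 3. Let $x_e^{(j)}$ minimize $\rho(y-\tilde X_e-\hat z_e^{(j)})$ over $y\in\mathcal W_e$. Set $F_j[e]=f(x_e^{(j)})$ on $I_j$, and $F_j[e]=0$ elsewhere.
> 4. For large $e$, set $Y_e=F_0[e]$. For small $e$, set $Y_e=\sum_{j<J}2^j\xi_j[e]F_j[e]+2^JF_J[e]$.
> 5. Replace $L$ by a matrix of rank at most $d$ satisfying (1).
>
> Return $L$.

### 5.1 One Round

We measure the error of a round by
$$\eta=\max_{0\le j\le J}\ \max_{e\in I_j}\ 2^{j/2}\rho\big(x_e^{(j)}-X_e\big).$$

**Lemma 5.1.** *Fix the matrix $L$ at the start of a round. Then w.h.p.*
$$\eta\le\frac{14q}{\sqrt B}\,\|W-L\|_F\qquad\text{and}\qquad\|Y-W\|_{(2d)}\le43q^2\sqrt\Phi\,\eta .$$

*Proof.* If $X_e\le\Delta$, Lemma 4.2(a) and step 1 give
$$\rho(z_e)\le|W_e-f(\tilde X_e)|\le2|W_e-L_e|.$$
At most $B$ entries exceed $\Delta$, so $\tau:=\mathrm{tail}_B(z)\le4\|W-L\|_F^2$. Outside the $2B$ largest, every $\rho(z_e)^2$ is at most $\tau/B$.

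The events $e\in I_j$ are $q$-wise independent and have probability $2^{-j}$. Apply (F1), using $2^j\le2n$ and $B\ge nq$. W.h.p. the following hold for all $j$.

- $\mathrm{tail}_{2B}(z|_{I_j})\le2(2^{-j}\tau+q\tau/B)\le6\cdot2^{-j}\tau$.
- Each row and column has at most $2(n2^{-j}+q)\le6qn2^{-j}$ entries in $I_j$.
- $|I_J|\le2(k+q)\le2B$, so the tail at level $J$ is zero.

Since $X_e\in\mathcal W_e$, step 3 gives $\rho(x_e^{(j)}-X_e)\le2\rho(\hat z_e^{(j)}-z_e)$. By Lemma 4.3, this is at most $4\Lambda\sqrt{3\cdot2^{-j}\tau/B}$, which proves the first inequality. At level $J$ the error in $\rho$ is zero, so $F_J=W$ on $I_J$ by Lemma 4.2(b).

*Large entries.* Here $X_e\ge\bar X_e-\Delta>m/D$. By Lemma 4.2(b), the total squared error on these entries is at most
$$\sum_e9\Phi\,\frac{2X_e}m\,\eta^2\le36\,\Phi\eta^2.\tag{5}$$

*Small entries.* Let $E_j$ equal $F_j-W$ on the small entries of $I_j$, and zero elsewhere. The identity $\xi_j\circ\mathbf 1_{I_j}=\mathbf 1_{I_j}-2\cdot\mathbf 1_{I_{j+1}}$ telescopes to
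$$\sum_{j<J}2^j\,\xi_j\circ\mathbf 1_{I_j}+2^J\mathbf 1_{I_J}=\mathbf 1_{I_0}.$$
Since $E_J=0$, the restriction of $Y-W$ to the small entries is $\sum_{j<J}2^j\xi_j\circ E_j$.

The matrix $E_j$ is determined by $\xi_0,\dots,\xi_{j-1}$ and the sketch at level $j$, so it is independent of $\xi_j$. We may therefore apply (F2) conditionally on $E_j$, with $s$ equal to its largest row or column norm.

Small entries have $X_e\le2m/D$, so Lemma 4.2(b) gives $E_j[e]^2\le27(\Phi/D)2^{-j}\eta^2$. Each row and column of $2^jE_j$ thus has squared norm at most
$$6qn2^{-j}\cdot4^j\cdot27\,\frac\Phi{nd}\,2^{-j}\eta^2=\frac{162\,q\,\Phi\eta^2}d .$$
Summing the bounds from (F2) over the $J\le q$ levels, the error on the small entries has spectral norm at most $26q^2\sqrt{\Phi/d}\,\eta$. Multiply by $\sqrt{2d}$ and add the square root of (5) to get the second inequality. □

### 5.2 Convergence

**Lemma 5.2.** *W.h.p. Algorithm 1 returns $L$ with $\|W-L\|_F\le(1+\varepsilon)^2\,\mathrm{opt}$.*

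*Proof.* Each round uses a fresh sketch, so Lemma 5.1 and (1) hold w.h.p. in all rounds. Consider round $t$, with estimate $Y$, output $L$ and error $\eta_t$. Put $R_t=\|W-L\|_F$ and $\nu=\|Y-W\|_{(2d)}$.

In (1), bound $\|Y-(Y)_d\|_F$ by $\|Y-(W)_d\|_F$ and $\sigma_{d+1}(Y)$ by $\mathrm{opt}+\nu$. Expanding the squares gives
$$R_t^2-\mathrm{opt}^2\le2\langle Y-W,\ L-(W)_d\rangle+\varepsilon(\mathrm{opt}+\nu)^2 .$$
The matrix $L-(W)_d$ has rank at most $2d$, so the inner product is at most $\nu(R_t+\mathrm{opt})$. Hence $(R_t-\nu)^2\le(1+\varepsilon)(\mathrm{opt}+\nu)^2$, and so
$$R_t\le\omega+3\nu,\qquad\text{where }\omega=(1+\varepsilon)\,\mathrm{opt}.$$

Put $\zeta_t=129q^2\sqrt\Phi\,\eta_t$. Lemma 5.1 and the choice of $B$ give
$$R_t\le\omega+\zeta_t,\qquad\zeta_{t+1}\le1806\,q^3\sqrt{\Phi/B}\;R_t\le\frac\varepsilon4(\omega+\zeta_t).$$
If $\zeta_t\le\varepsilon\omega$, the same holds in every later round. Otherwise $\zeta_{t+1}\le\zeta_t/2$.

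By Lemma 4.2(c), every positive value that $\eta_t$ can take lies in one of at most $\log_2Q$ fixed intervals, each with endpoint ratio at most $Q\sqrt{2n}$. A sequence that at least halves at each step has only $O(\log n)$ terms in each such interval. Since $T=q^2$ with $q$ a large multiple of $\log n$, we get $\zeta_T\le\varepsilon\omega$ and $R_T\le(1+\varepsilon)\omega$. □

The last step needs no bound on the range of magnitudes of $f$, and it covers the case $\mathrm{opt}=0$.

**Remark 5.3.** For monotone $f$, we can use $\rho(g)=\mu(1)|g|$ on $\mathbb Z$ instead. Parts (a) and (b) of Lemma 4.2 follow by taking unit steps. Ordinary CountSketch [18] replaces Lemma 4.3, and the positive values of $\eta$ lie in $[\mu(1),\mu(1)\Delta\sqrt{2n}]$. No tables are needed.

## 6 COMPLEXITY ANALYSIS

### 6.1 Cost of ShiftSVD

*Proof of Theorem 3.2(1).* Run the algorithm with $\varepsilon/3$ in place of $\varepsilon$, and apply Lemma 5.2. The state consists of one Count-Min sketch and $T(J+1)$ sketches of $\tilde O(B)$ bits each, with polylogarithmic seeds. An update changes polylogarithmically many counters.

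The matrices $\tilde X$, $F_j$ and $Y$ need not be stored. Each of their entries can be recomputed in polynomial time from the sketches and the factors of $L$. By (F3), the workspace is $\tilde O(B+nd)=\tilde O(\Phi/\varepsilon^2)$ words. □

### 6.2 A Matching Lower Bound

*Proof of Theorem 3.2(2).* First suppose $f(1)\ne0$. Let $(h,a,b)$ attain $\Phi$, and put
$$\alpha=\partial_h(a),\qquad\beta=\partial_h(b),\qquad s=\Big\lfloor\min\Big(n(d-1),\frac m{a+h}\Big)\Big\rfloor,\qquad K=\Big\lfloor\frac\Phi{80\gamma^2n}\Big\rfloor .$$
Since $2s\ge\min(D,m/(a+h))$, we have $\Phi\beta^2\le2s\alpha^2$.

If $K<d$, then $\Phi<80\gamma^2D$. Every 0/1 matrix supported on the first $d$ columns has $\mathrm{opt}=0$, and so must be recovered exactly. This takes $\Omega(D)=\Omega(\Phi/\gamma^2)$ bits.

Now let $K\ge d$, and consider the block of the first $K\le k$ columns, with $N=nK$ entries. Cut it into panels of $d-1$ columns, and each panel into groups of $s$ entries, ignoring remainders. The groups cover at least $N/4$ entries.

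Alice holds an independent uniform bit for each entry of the block. She adds $h$ wherever her bit is 1 and sends the algorithm's state to Bob. Bob chooses a group $G$. He adds $a$ to the entries of $G$, and $b$ to the rest of the block. All entries are at most $m$, and their total is at most $s(a+h)+N(b+h)\le2m$.

Consider the matrix that agrees with $W$ on $G$, equals $f(b)$ on the rest of the block, and is zero elsewhere. It differs from a matrix of rank at most one in at most $d-1$ columns. Thus $\mathrm{opt}^2\le N\beta^2$, and a $\gamma$-approximation satisfies
$$\|W-L\|_F^2\le\gamma^2N\beta^2\le s\alpha^2/40.\tag{6}$$

For $e\in G$, Bob rounds $L_e$ to the nearer of $f(a)$ and $f(a+h)$. Each wrong bit contributes at least $\alpha^2/4$ to (6), so at most $s/10$ bits are wrong. Allowing for failure of the algorithm, the average error probability over $G$ is at most $\frac23\cdot\frac1{10}+\frac13=0.4$.

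The state does not depend on $G$, and Alice's bits are independent. Let $H$ be the binary entropy. By Fano's inequality and concavity, the state has at least $(1-H(0.4))N/4=\Omega(\Phi/\gamma^2)$ bits, even with shared randomness.

Finally, if $f(1)=0$, then $\Phi$ is attained with $h=1$ and $b=0$, so $\beta=0$. The same construction works with $K=\lfloor\Phi/n\rfloor\ge d$. □

## 7 APPLICATIONS

Suppose $f$ is concave and nondecreasing, with increments $\delta_t=f(t)-f(t-1)$. Then $\partial_h(a)\le h\delta_1$ and $\partial_h(b)\ge h\delta_{b+h}$. So triples of the form $(1,0,t-1)$ attain the maximum, and
$$\Phi=\max_{1\le t\le m}\ \min\{nk,\ m/t,\ D\delta_1^2/\delta_t^2\}.\tag{7}$$

### 7.1 LTGE under Deletions

Consider a loopless temporal graph on $n$ nodes with integer timestamps in $[t_0,2t_0]$, where $3\le t_0\le n^{O(1)}$ is an integer. Unix times from 2002 to 2032 lie in such a range. The possible timestamps are divided in advance into $k$ nonempty snapshots.

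Let $X[v,j]$ be the sum of the timestamps of the edges at $v$ in snapshot $j$. The LTGE matrix $W$ equals $\ln X[v,j]$ where this sum is positive, and zero elsewhere. Edges may be inserted into or deleted from any snapshot. A node is deleted by listing its edges for deletion.

**Theorem 7.1.** *In this model, suppose the stream is oblivious and at most $m$ edges are present at query time, where $2\le d\le k\le n$ and $nd\le m\le n^{O(1)}$. For every fixed $\gamma>1$, the one-pass memory needed for a $\gamma$-approximation of $W$ is*
$$\tilde\Theta\big(\min\{nk,\ m^{2/3}(nd)^{1/3}\}\big).$$
*The upper bound has polylogarithmic time per edge update. The lower bound uses only insertions.*

*Proof.* Let $f(x)=\ln x$ for $x\ge t_0$, and $f(x)=x\ln t_0/t_0$ for $x\le t_0$. Then $W=f(X)$, and Section 3.1 applies with $2t_0m$ in place of $m$. The function $f$ is concave and increasing. We have $\delta_t=\delta_1$ for $t\le t_0$, and $\delta_1/\delta_t\le(t/t_0)\ln t_0$ for $t>t_0$. By (7),
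$$\Phi\le D+\max_{y\ge1}\min\{2m/y,\ Dy^2\ln^2t_0\}=\tilde O(m^{2/3}D^{1/3}).$$
Also $\Phi\le nk$, so Theorem 3.2(1) gives the upper bound.

For the lower bound, we realize the construction of Section 6.2 by a graph. Assume $n$ is large, and take two sets of $n'=\lfloor n/2\rfloor$ nodes, each indexed modulo $n'$. For a small absolute constant $c>0$, put
$$b=\big\lceil\min\{(m/D)^{1/3},\ \sqrt{k/d}\}\big\rceil,\qquad K=\lfloor c\,db^2/\gamma^2\rfloor\le k .$$
Use one fixed timestamp in each snapshot. Alice's bit $(i,j)$ decides whether left node $i$ is joined to right node $i$ in snapshot $j$.

If $K<d$, then $b=O(1)$. Alice uses $d$ snapshots, so $\mathrm{opt}=0$, and exact recovery needs $\Omega(D)=\Omega(Db^2)$ bits.

Otherwise she uses $K$ snapshots, and Bob chooses a panel of $d-1$ of them. In those snapshots he joins each left node $i$ to right node $i+1$. In the other used snapshots he joins it to right nodes $i+1,\dots,i+b$. There are at most $n'K(b+1)\le m$ edges.

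A bit changes two entries of $W$. The change is $\alpha=\ln2$ inside the panel and at most $1/b$ outside it. With all bits zero, each column is constant on the $2n'$ nodes. Hence $\mathrm{opt}^2\le2n'K/b^2$. For small $c$, this gives $\|W-L\|_F^2\le s\alpha^2/40$ with $s=n'(d-1)$. The decoding argument of Section 6.2 then gives $\Omega(n'K)=\Omega(Db^2)$ bits, as claimed. □

LTGEInc is not subject to this lower bound, because it never changes an old snapshot.

### 7.2 Other Transforms

Put $\lambda=m/D$. Table 1 lists $\Phi$ up to constants, for fixed $p$. Every entry is to be capped at $nk$.

**Table 1: One-pass memory at fixed accuracy, up to polylogarithmic factors.**

| $f(x)$ | $\Phi$ |
|---|---|
| $\min(x,1)$ | $m$ |
| $\ln(1+x)$ | $D\lambda^{2/3}$ |
| $x^p$, $0<p\le1$ | $D\lambda^{(2-2p)/(3-2p)}$ |
| $x^p$, $p\ge1$ | $D\lambda^{\min(2p-2,\,1)}$ |
| $x\bmod3$ | $D$ |
| $\mathbf 1[3\nmid x]$ | $m$ |
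| $\sum_ix_i3^{-i}$, where $x=\sum_ix_i2^i$ in binary | $D$ |

The first three rows follow from (7). In the fourth, $\partial_h(a)/\partial_h(b)\le p(a+h)^{p-1}$, which is attained up to a constant at $h=1$, $b=0$. The sixth uses $(h,a,b)=(1,0,1)$. In the fifth and seventh rows, the ratio $\partial_h(a)/\partial_h(b)$ is at most 2 and 3, respectively. Thus a function that is neither monotone nor periodic can be as cheap as the identity.

For $f:\mathbb N\to\mathbb R$, let $\kappa_M$ be the largest ratio $\partial_h(a)/\partial_h(b)$ with $a+h,b+h\le M$ and $\partial_h(a)>0$.

**Corollary 7.2.** *Fix a nonconstant $f$ with $f(0)=0$, a rank $d\ge2$ and a ratio $\gamma>1$, and let $k=n$. Memory $n^{1+o(1)}$ suffices for every polynomially bounded $m\ge nd$ if and only if $\kappa_M=M^{o(1)}$.*

*Proof.* We always have $\Phi\le D\kappa_m^2$. For $m=n^3$ we have $\Phi\ge\min(n^2,D\kappa_n^2)$. Apply Theorem 3.2. □

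## 8 CONCLUSION AND DISCUSSION

In the model of Section 3.1, one formula gives the one-pass memory of relative-error embedding for every entrywise transform, up to polylogarithmic factors at fixed accuracy. For LTGE, under the assumptions of Theorem 7.1, memory proportional to $m^{2/3}(nd)^{1/3}$ suffices for arbitrary edge insertions and deletions, up to the same factors. It is also necessary, unless storing the whole matrix is cheaper.

The results concern memory and update time. Queries take polynomial time, the constants and logarithmic factors are large, and we make no claim of practical speed. We do not determine the optimal dependence on $\varepsilon$, and we do not treat streams that adapt to earlier outputs or snapshot boundaries that move with the data.
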